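\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[square,numbers,sort&compress]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ $\Box$\medskip}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\br}[1]{\langle #1\rangle}

\begin{document}

\title{Sharp memory bounds for the reference probability in the discrete-time
maximum principle under distribution uncertainty}
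\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. Under distribution uncertainty the maximum principle holds
under a reference probability $P^*$, and Hu, Ji and Li proposed to compute
$P^*$ backward in time from the optimal state and control. We determine how
much more of the past $P^*$ has to remember, for problems with deterministic
coefficients and a continuous optimal feedback of linear growth. For a scalar
state, one hidden bit always suffices and may be necessary. In dimension
$n\geq2$, with $N$ steps, $O((N/\varepsilon)^{(n-1)/2})$ hidden states give the
variational inequality up to a small error $\varepsilon$. The constant depends
on $n$, the initial state and a growth bound that is uniform along Euler
schemes. This order is attained, jointly in $N$ and $\varepsilon$, by the Euler
scheme of one linear-quadratic problem with Gaussian noise of uncertain variance
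and optimal control zero. In that problem an exact $P^*$ needs order
$N^{(n-1)/2}$ states for an interval of values of a cost coefficient, and no
finite number suffices at the upper end of the interval.

\textbf{Key words}. Stochastic maximum principle, Reference probability,
Sublinear expectation, Finite memory, Calder\'on--Zygmund estimate

\textbf{AMS subject classifications.} 93E20, 49K35, 42B20

\section{Introduction}

When the law of the noise is only known to lie in a given family, the cost of a
control is naturally measured by a sublinear expectation (see \cite{Peng}).
First order conditions then contain an additional unknown. Hu and Ji \cite{HJ}
showed that, under volatility uncertainty, the maximum principle holds under a
suitable worst-case measure $P^*$, called the reference probability. Such
measures also appear under parameter uncertainty (see \cite{He,HW}). Their
existence comes from compactness and a minimax theorem, which say little about
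their structure.

Hu, Ji and Li \cite{HJL} considered the discrete-time system
\begin{equation}\label{state}
X_{k+1}=b(k,X_k,u_k)+\sum_{l=1}^d\sigma^l(k,X_k,u_k)W_{k+1}^l,\qquad
X_0=x_0\in\R^n,
\end{equation}
with the cost functional
\begin{equation}\label{cost}
J(u)=\hat{\mathbb{E}}\Big[\sum_{k=0}^{N-1}f(k,X_k,u_k)+\varphi(X_N)\Big].
\end{equation}
They proved the maximum principle for square integrable noise and controls, and
proposed an algorithm which builds $P^*$ by choosing a worst-case conditional
law at each step, backward in time. For deterministic coefficients, the choice
at time $k$ is made from $(X_k^*,u_k^*)$. Under a feedback control, the resulting
measure thus remembers nothing of the past except the current state.

This paper determines how far such a description of $P^*$ can go. We let the
conditional law of the noise depend on the time, on the optimal state and on a
hidden variable with $M$ values, and we ask how large $M$ must be. Suppose that
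the coefficients are deterministic and that the optimal control is a continuous
feedback of linear growth. If $n=1$, then $M=2$ always gives an exact reference
probability, while $M=1$ can fail (Theorem \ref{upper} and Example \ref{ex1}). If
$n\geq2$, then $M$ states give a worst-case measure under which the variational
inequality holds with error at most
\[
C\,N\,M^{-2/(n-1)}.
\]
Here $C$ depends on $n$, $x_0$ and a growth bound that does not deteriorate when
an Euler scheme is refined. The cost need not be convex.

Our main result is that neither the factor $N$ nor the exponent can be improved
(Theorem \ref{lower}). For each $n\geq2$ we take the Euler scheme, with
$N=3T\geq24$ steps, of a linear-quadratic problem whose cost contains a parameter
$c\in[-c_*,c_*]$. The control is scalar and the optimal control is zero. For
$n=2$ the noise family consists of the two Gaussian laws of \cite[Example
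5.1]{HJL}. When $c_*-|c|+\varepsilon$ is small, the least number of states that
achieves error $\varepsilon\geq0$ is of order
\[
\Big(\frac{N}{c_*-|c|+\varepsilon}\Big)^{(n-1)/2}.
\]
In particular, for a whole interval of values of $c$, the memory of an exact
$P^*$ grows like $N^{(n-1)/2}$ as the time step tends to zero. At $|c|=c_*$ no
finite memory is enough. We know of no earlier bound, in either direction, on the
number of hidden states needed by a reference probability.

These results do not conflict with robust dynamic programming, whose equations
involve only the current state (see \cite{Iy,NE,SL}). There the adversary reacts
to the state actually reached. A reference probability is a single law of the
noise, and it stays the same when the control is varied.

The upper bound combines known ideas. Carrying a marginal value as a state
variable goes back to Kydland and Prescott \cite{KP}; see \cite{GSC} for dual
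dynamic programming in stochastic linear programs. Backward recursions for sets
of promised values, and their approximation by inscribed polytopes, are used for
repeated games in \cite{APS,JYC}. The rate of approximation is that of Dudley
\cite{Du} and of Bronshtein and Ivanov \cite{BI}.

For the lower bound, we show that $P^*$ must follow a random walk which the
optimal state does not record. The closest earlier work known to us concerns the
coin problem. Braverman, Garg and Woodruff \cite{BGW} proved by information
theoretic methods that finding the majority of $N$ random bits in one pass, with
small error probability, takes at least a constant times $\log N$ bits of memory;
see also \cite{BGZ,BGL}. We need the exact dependence on the number of steps and
on the accuracy, in every dimension, and we argue differently. The information
discarded at each step enters a discrete heat equation as a source term, and a
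weak type $(1,1)$ estimate controls its effect.

Section 2 collects the tools. Reference probabilities with finite memory are
defined in Section 3. Section 4 contains the upper bound and Section 5 the lower
bound. Section 6 states the resulting algorithm and gives two scalar examples.

\section{Preliminaries}

Let $\Omega=(\R^d)^N$, with coordinates $W_1,\ldots,W_N$ and natural filtration
$(\F_k)$. As in \cite{HJL}, the possible noise laws $\{F_\theta:\theta\in\Theta\}$
satisfy
\begin{equation}\label{ui}
\lim_{i\to\infty}\sup_{\theta\in\Theta}\int_{\{|w|\geq i\}}|w|^2F_\theta(dw)=0.
\end{equation}
Let $\K$ be their weakly closed convex hull. It is weakly compact and also
satisfies (\ref{ui}). By separation, $F\in\K$ if and only if $\int\phi\,dF\leq
\sup_\theta\int\phi\,dF_\theta$ for all bounded Lipschitz $\phi$, and countably
many $\phi$ suffice. In particular, any mixture of elements of $\K$ lies in $\K$.

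The sublinear expectation of \cite{HJL} is $\hat{\mathbb{E}}=\sup_{P\in\PP}E_P$,
where
\begin{equation}\label{P}
\PP=\{P:\ P(W_{k+1}\in\cdot\,|\F_k)\in\K\ \ P\text{-a.s.},\ k=0,\ldots,N-1\}.
\end{equation}
One inclusion in (\ref{P}) follows from \cite[Proposition 2.4]{HJL}, and the other
from the backward construction of $\hat{\mathbb{E}}$. The reader may take
(\ref{P}) as the definition. The space $L_c^2(\F_k)$ is the completion of the
bounded Lipschitz functions of $W_1,\ldots,W_k$ under
$\hat{\mathbb{E}}[|\cdot|^2]^{1/2}$.

We write $\br{x}=(1+|x|^2)^{1/2}$ and $|x|_1=\sum_i|x^i|$. The closed ball of
radius $R$ about the origin is $\B_R$, and $|A|$ is the Lebesgue measure of a set
$A$. All measurable selections will come from the Arsenin--Kunugui theorem
\cite[Theorem 18.18]{Ke}.

\begin{proposition}\label{sel}
Let $E$ be a Borel subset of a product $E_1\times E_2$ of Polish spaces, with
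compact sections $E_x$, $x\in E_1$. Then $\{x:E_x\neq\emptyset\}$ is Borel, and on
this set there is a Borel map $g$ with $g(x)\in E_x$.
\end{proposition}

The next result is the Calder\'on--Zygmund theorem on spaces of homogeneous type;
see \cite[Chapter III]{CW} and \cite[Chapter I, Section 5]{St}.

\begin{proposition}\label{cz}
Let $(E,\varrho)$ be a complete separable metric space with a doubling Borel
measure $\omega$. Let $\mathcal{T}g(z)=\int H(z,y)g(y)\,\omega(dy)$, with $H$ bounded
and measurable. Assume that $\|\mathcal{T}g\|_2\leq A\|g\|_2$ for $g\in L^1\cap
L^2$, and that for all $y,y'$
\[
\int_{\{\varrho(z,y)\geq2\varrho(y,y')\}}|H(z,y')-H(z,y)|\,\omega(dz)\leq A.
\]
Then $\omega(|\mathcal{T}g|>a)\leq Ca^{-1}\|g\|_1$ for all $g\in L^1$ and $a>0$,
where $C$ depends only on $A$ and the doubling constant.
\end{proposition}

Let $\delta_n(M)$ be the least $\delta$ for which there are unit vectors
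$z_1,\ldots,z_M$ in $\R^n$ such that every unit vector is within distance $\delta$
of one of them. We fix such vectors. Then
\begin{equation}\label{net}
\delta_1(2)=0,\qquad\delta_n(M)\leq C_nM^{-1/(n-1)}\quad\text{for }n\geq2.
\end{equation}
The following construction is from \cite{BI,Du}. We include the proof because we
use the explicit form of the points.

\begin{lemma}\label{poly}
Let $R>0$ and let $K\subset\B_R\subset\R^n$ be nonempty, compact and convex. Let
$a_s$ be the point of $K$ nearest to $2Rz_s$. Then every point of $K$ is within
distance $R\,\delta_n(M)^2$ of the convex hull of $a_1,\ldots,a_M$.
\end{lemma}

\begin{proof}
Write $\delta=\delta_n(M)$. Let $e$ be a unit vector and let $a$ maximize $e\cdot
a$ over $K$. By separation, it is enough to find $s$ with $e\cdot(a-a_s)\leq
R\delta^2$. Choose $t\geq R$ such that $z=a+te$ has norm $2R$, and then
$z'=2Rz_s$ with $|z-z'|\leq2R\delta$. Since $(z'-a_s)\cdot(a-a_s)\leq0$,
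\[
t\,e\cdot(a-a_s)=(z-a)\cdot(a-a_s)\leq(z-z')\cdot(a-a_s)-|a-a_s|^2
\leq\tfrac14|z-z'|^2\leq R^2\delta^2.
\]
Dividing by $t$ gives the claim.
\end{proof}

\section{Reference probabilities with finite memory}

Let $U_k\subset\R^m$ be nonempty and convex. The set $\mathcal{U}$ of admissible
controls consists of the sequences $u=(u_k)_{k<N}$ such that $u_k$ takes values in
$U_k$ and has components in $L_c^2(\F_k)$. We minimize (\ref{cost}) over
$\mathcal{U}$, subject to (\ref{state}), under two assumptions.

\begin{description}
\item[(H1)] The functions $b,\sigma^l,f,\varphi$ are deterministic and continuously
differentiable in $(x,u)\in\R^n\times\R^m$. The derivatives of $b$ and $\sigma^l$
are bounded, and those of $f$ and $\varphi$ grow at most linearly.
\item[(H2)] An optimal pair $(X^*,u^*)$ is given, and $u_k^*=\bar u_k(X_k^*)$ for
continuous maps $\bar u_k:\R^n\to U_k$ of at most linear growth.
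\end{description}

For instance, both hold in Examples 5.1 and 5.2 of \cite{HJL}. Denote by
$\Gamma_k(x,w)$, $A_k(x,w)$ and $D_k(x,w)$ the function $b(k,x,u)+\sum_l
\sigma^l(k,x,u)w^l$ and its Jacobians in $x$ and in $u$, all evaluated at $u=\bar
u_k(x)$. In the same way, $f^k(x)$, $f_x^k(x)$ and $f_u^k(x)$ denote $f(k,x,u)$ and
its partial gradients at $u=\bar u_k(x)$. Gradients are column vectors. When the
arguments are omitted, they are $X_k^*$ and $W_{k+1}$.

For $u\in\mathcal{U}$, the first variations of the state and of the cost are
\begin{gather*}
\hat X_0=0,\qquad\hat X_{k+1}=A_k\hat X_k+D_k(u_k-u_k^*),\\
\Theta^u=\sum_{k=0}^{N-1}\big[f_x^k\cdot\hat X_k+f_u^k\cdot(u_k-u_k^*)\big]
+\varphi_x(X_N^*)\cdot\hat X_N.
\end{gather*}
Let $\PP^*$ be the set of $P\in\PP$ that attain the supremum defining $J(u^*)$. The
maximum principle of Hu, Ji and Li reads as follows.

\begin{theorem}[{\cite[Theorem 4.6]{HJL}}]\label{smp}
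Under (H1) and (H2), there is $P^*\in\PP^*$ such that the solution of
\[
p_N=\varphi_x(X_N^*),\qquad p_k=f_x^k+E_{P^*}[A_k^\top p_{k+1}|\F_k]
\]
satisfies, for all $k<N$ and $v\in U_k$,
\begin{equation}\label{mp}
\big(f_u^k+E_{P^*}[D_k^\top p_{k+1}|\F_k]\big)\cdot(v-u_k^*)\geq0,\qquad
P^*\text{-a.s.}
\end{equation}
\end{theorem}

The adjoint pair of \cite{HJL} is $P_k=E_{P^*}[p_{k+1}|\F_k]$,
$Q_k=E_{P^*}[p_{k+1}W_{k+1}^\top|\F_k]$. Any measure $P^*$ as in Theorem \ref{smp}
is called a \emph{reference probability}. By the duality identity in the proof of
that theorem, (\ref{mp}) is equivalent to the variational inequality
$E_{P^*}[\Theta^u]\geq0$, $u\in\mathcal{U}$. So the case $\varepsilon=0$ of the
next definition gives exactly the reference probabilities.

\begin{definition}\label{eps}
Let $\varepsilon\geq0$. A measure $P\in\PP^*$ is an $\varepsilon$-reference
probability if
\[
E_P[\Theta^u]\geq-\varepsilon\max_{k\leq N}\|\hat X_k\|_{L^2(P)}\qquad
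\text{for all }u\in\mathcal{U}.
\]
\end{definition}

If the dynamics are affine and the costs convex, such a measure certifies that
$J(u)\geq J(u^*)-\varepsilon\max_k\|X_k-X_k^*\|_{L^2(P)}$ for every $u$.

\begin{definition}\label{mem}
A measure $P$ on $\Omega$ has $M$ states if it is the law of $W$ in a model of the
following kind. There is a process $(S_k)$ with values in $\{1,\ldots,M\}$, with
$S_0$ deterministic. Given $\G_k=\sigma(W_1,\ldots,W_k,S_0,\ldots,S_k)$, the
conditional law of $(W_{k+1},S_{k+1})$ is a Borel function of $(k,X_k^*,S_k)$, and
its first marginal lies in $\K$.
\end{definition}

Such a measure belongs to $\PP$. The time and the exact optimal state are not
counted as memory, and both random updates and mixtures of the $F_\theta$ are
allowed. A measure whose conditional laws are chosen from $(k,X_k^*,u_k^*)$, as in
\cite[Section 5]{HJL} for deterministic coefficients, has one state.

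To follow the dependence on $N$, fix numbers $\kappa_0,\ldots,\kappa_N\geq0$ such
that, for all $k<N$, $x,y\in\R^n$ and $F\in\K$,
\begin{equation}\label{kappa}
\begin{gathered}
\int|A_k(x,w)y|^2F(dw)\leq e^{2\kappa_k}|y|^2,\qquad
\int\br{\Gamma_k(x,w)}^2F(dw)\leq e^{2\kappa_k}\br{x}^2,\\
|f_x^k(x)|\leq\kappa_k\br{x},\qquad|\varphi_x(x)|\leq\kappa_N\br{x}.
\end{gathered}
\end{equation}
They exist by (H1), (H2) and (\ref{ui}). Fix also
$\Lambda\geq\max\{1,\kappa_0+\cdots+\kappa_N\}$.

\begin{remark}
Consider an Euler scheme $b=x+h\tilde b$, $\sigma^l=\sqrt h\,\tilde\sigma^l$,
$f=h\tilde f$, with centered noise and $Nh$ bounded. Suppose that the growth and
derivative bounds for $\tilde b,\tilde\sigma^l,\tilde f,\varphi$ and the growth
bound for $\bar u_k$ are uniform in $k$ and $h$. Then one can take $\kappa_k=O(h)$
for $k<N$, so $\Lambda$ does not depend on $N$.
\end{remark}

\section{Maximum principle with finite memory}

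Assumptions (H1) and (H2) are in force throughout this section.

\subsection{Attainable adjoint values}

Set $v_N=\varphi$ and
\begin{equation}\label{v}
v_k(x)=f^k(x)+\max_{F\in\K}\int v_{k+1}(\Gamma_k(x,w))F(dw).
\end{equation}
Let $\K_k(x)$ be the set of maximizers. If $v_{k+1}$ is continuous with at most
quadratic growth, then the integral is jointly continuous in $(x,F)$ by
(\ref{ui}). By induction, each $v_k$ is continuous with at most quadratic growth,
and $\K_k(\cdot)$ has a closed graph and nonempty compact convex values.

\begin{lemma}\label{worst}
A measure $P\in\PP$ belongs to $\PP^*$ if and only if
$P(W_{k+1}\in\cdot\,|\F_k)\in\K_k(X_k^*)$ $P$-a.s.\ for every $k<N$.
\end{lemma}

\begin{proof}
We have
\[
v_0(x_0)-E_P\Big[\sum_{k<N}f^k+\varphi(X_N^*)\Big]
=\sum_{k<N}E_P\big[v_k(X_k^*)-f^k-E_P[v_{k+1}(X_{k+1}^*)|\F_k]\big].
\]
The integrands on the right are nonnegative, and they vanish exactly under the
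stated condition. Some $P$ satisfies this condition, by Proposition \ref{sel}.
Hence $J(u^*)=v_0(x_0)$, and the lemma follows.
\end{proof}

We now define sets $\Pi_k(x)\subset\R^n$, possibly empty, starting from
$\Pi_N(x)=\{\varphi_x(x)\}$. Given $\Pi_{k+1}$, let $\LL_k(x)$ be the set of
probability measures $\lambda(dw,dp)$ on $\R^d\times\R^n$ such that
\begin{description}
\item[(a)] the first marginal of $\lambda$ belongs to $\K_k(x)$;
\item[(b)] $p\in\Pi_{k+1}(\Gamma_k(x,w))$ for $\lambda$-almost every $(w,p)$;
\item[(c)] $\big(f_u^k(x)+\int D_k(x,w)^\top p\,d\lambda\big)\cdot(v-\bar
u_k(x))\geq0$ for all $v\in U_k$.
\end{description}
Then put
\begin{equation}\label{Pi}
\pi_k(x,\lambda)=f_x^k(x)+\int A_k(x,w)^\top p\,d\lambda,\qquad
\Pi_k(x)=\{\pi_k(x,\lambda):\lambda\in\LL_k(x)\}.
\end{equation}

\begin{lemma}\label{sets}
Let $r=\Lambda e^{2\Lambda}$.
\begin{description}
\item[(i)] Each $\Pi_k$ has a closed graph, and $\Pi_k(x)$ is a convex subset of
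$\B_{r\br{x}}$. For $k<N$ and $R>0$, the set $\{(x,\lambda):|x|\leq R,\
\lambda\in\LL_k(x)\}$ is compact, and $\pi_k$ is continuous on it.
\item[(ii)] $\Pi_0(x_0)\neq\emptyset$.
\end{description}
\end{lemma}

\begin{proof}
(i) Let $r_N=\kappa_N$ and $r_k=\kappa_k+e^{2\kappa_k}r_{k+1}$, so that $r_k\leq r$.
We prove the assertions with $r_k$ in place of $r$, by backward induction. They are
clear for $k=N$. Suppose that they hold for $k+1$. Conditions (a)--(c) are convex
in $\lambda$, so $\Pi_k(x)$ is convex. For $\lambda\in\LL_k(x)$ and a unit vector
$y$, (\ref{kappa}) and the Cauchy--Schwarz inequality give
\[
\pi_k(x,\lambda)\cdot y\leq\kappa_k\br{x}
+r_{k+1}\int|A_k(x,w)y|\,\br{\Gamma_k(x,w)}\,d\lambda\leq r_k\br{x}.
\]

Now let $x_i\to x$ and $\lambda_i\in\LL_k(x_i)$. By (b), all $\lambda_i$ are carried
by one set $\{|p|\leq C(1+|w|)\}$. They are therefore tight, and we may assume that
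$\lambda_i\to\lambda$ weakly. Condition (a) passes to the limit because
$\K_k(\cdot)$ has a closed graph. So does (b), because the measures
$\delta_{x_i}\otimes\lambda_i$ are carried by the closed set
$\{(x',w,p):p\in\Pi_{k+1}(\Gamma_k(x',w))\}$. The integrands in (c) and (\ref{Pi})
are continuous in $(x,w,p)$ and are bounded by $C(1+|w|^2)$ on the supports. By
(\ref{ui}) their integrals converge. Thus $\lambda\in\LL_k(x)$ and
$\pi_k(x_i,\lambda_i)\to\pi_k(x,\lambda)$. This proves compactness and continuity,
and hence that $\Pi_k$ has a closed graph.

(ii) Take $P^*$ and $(p_k)$ from Theorem \ref{smp}. We claim that
$p_k\in\Pi_k(X_k^*)$ $P^*$-a.s. This holds for $k=N$. Suppose that it holds for
$k+1$, and let $\lambda$ be the conditional law of $(W_{k+1},p_{k+1})$ given
$\F_k$. Almost surely, at $x=X_k^*$, it satisfies (a) by Lemma \ref{worst} and (b)
by the induction hypothesis. It satisfies (c) by (\ref{mp}), applied to a countable
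dense subset of $U_k$. Since $p_k=\pi_k(X_k^*,\lambda)$, the claim follows. Now take
$k=0$.
\end{proof}

\subsection{Upper bound}

\begin{theorem}\label{upper}
Assume (H1) and (H2). For every $M\geq1$ there is an $\varepsilon$-reference
probability with $M$ states, where
\[
\varepsilon=\Lambda e^{3\Lambda}\br{x_0}\,N\,\delta_n(M)^2.
\]
In particular, if $n=1$, there is an exact reference probability with two states.
If $n\geq2$, then $\varepsilon\leq CNM^{-2/(n-1)}$, with $C$ depending only on $n$,
$\Lambda$ and $|x_0|$.
\end{theorem}

\begin{proof}
Write $\delta=\delta_n(M)$. When $\Pi_k(x)\neq\emptyset$, let $a_k(x,s)$ be the point
of $\Pi_k(x)$ nearest to $2r\br{x}z_s$. The distance from $2r\br{x}z_s$ to
$\Pi_k(x)$ is lower semicontinuous in $x$. So $a_k(\cdot,s)$ has a Borel graph and
is Borel. By Lemma \ref{sets} and Proposition \ref{sel}, there are Borel choices
\[
\lambda_k(x,s)\in\LL_k(x)\quad\text{with}\quad\pi_k(x,\lambda_k(x,s))=a_k(x,s).
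\]

Start from $S_0=1$, and recall that $\Pi_0(x_0)\neq\emptyset$. At time $k$, draw
$(W_{k+1},\tilde p_{k+1})$ from $\lambda_k(X_k^*,S_k)$. By (b), $\tilde
p_{k+1}\in\Pi_{k+1}(X_{k+1}^*)$ almost surely, so this set is nonempty. Let $\bar
p_{k+1}$ be the point nearest to $\tilde p_{k+1}$ in the convex hull of the points
$a_{k+1}(X_{k+1}^*,s)$, $s\leq M$. Write $\bar p_{k+1}$ as a convex combination of
these points, with Borel weights given by Proposition \ref{sel}, and draw $S_{k+1}$
according to the weights. At points $x$ with $\Pi_k(x)=\emptyset$, which are almost
surely not visited, use any fixed noise law and any update.

This is a model as in Definition \ref{mem}. Let $P$ be the law of $W$. By (a), the
conditional law of $W_{k+1}$ given $\F_k$ is a mixture of elements of
$\K_k(X_k^*)$, and so lies in that set. Lemma \ref{worst} gives $P\in\PP^*$.

Put $a_k=a_k(X_k^*,S_k)$ and $e_k=\tilde p_k-\bar p_k$. By Lemma \ref{poly} and
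(\ref{kappa}),
\begin{equation}\label{err}
\|e_k\|_{L^2}\leq r\delta^2\|\br{X_k^*}\|_{L^2}\leq r\delta^2e^\Lambda\br{x_0}.
\end{equation}
Let $u\in\mathcal{U}$. The variables $\hat X_k$, $a_k$ and $\tilde p_k$ are square
integrable. Since $\hat X_k$ and $u_k$ are $\G_k$-measurable, (c) and (\ref{Pi})
give
\[
E\big[f_x^k\cdot\hat X_k+f_u^k\cdot(u_k-u_k^*)+\tilde p_{k+1}\cdot\hat
X_{k+1}\,\big|\,\G_k\big]\geq a_k\cdot\hat X_k.
\]
The variable $\hat X_{k+1}$ is known before $S_{k+1}$ is drawn. Hence
\[
E[\tilde p_{k+1}\cdot\hat X_{k+1}]=E[a_{k+1}\cdot\hat X_{k+1}]
+E[e_{k+1}\cdot\hat X_{k+1}].
\]
Sum over $k$, and use $\hat X_0=0$ and $a_N=\varphi_x(X_N^*)$. We obtain
\[
E_P[\Theta^u]\geq-\sum_{k=1}^NE[e_k\cdot\hat X_k].
\]
The theorem follows from (\ref{err}) and (\ref{net}).
\end{proof}

\section{Lower bound for the memory}

The proof of Theorem \ref{upper} pays a rounding error at every step. We show that
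in general all these errors must be paid. In this section $q=n-1\geq1$, and $C$
denotes constants that depend only on $q$. The density of $N(0,tI_q)$ is
$\gamma_t$.

\subsection{A weak type estimate}

\begin{lemma}\label{weak}
Let $h>0$ and $i,l\leq q$. For finite signed measures $\mu_1,\ldots,\mu_K$ on
$\R^q$, put $R_k=\sum_{j<k}(\partial_i\partial_l\gamma_{(k-j)h})*\mu_j$. Then, for
all $a>0$,
\[
h\sum_{k=1}^K\big|\{x:|R_k(x)|>a\}\big|\leq\frac Ca\sum_{j=1}^K\|\mu_j\|_{\rm TV}.
\]
\end{lemma}

\begin{proof}
The change of variables $x\mapsto x/\sqrt h$, $a\mapsto ah^{1+q/2}$ reduces the
claim to $h=1$. For $z=(t,x)\in\R\times\R^q$, put $\|z\|=\max\{|t|^{1/2},|x|\}$. Give
$E=\mathbb{Z}\times\R^q$ the metric $\|z-z'\|$ and the product of counting measure
and Lebesgue measure. A ball of radius $\rho$ has measure comparable to
$\rho^q(1+\rho^2)$, so this measure is doubling.

We apply Proposition \ref{cz} to convolution on $E$ with the kernel
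$H(t,x)=\partial_i\partial_l\gamma_t(x)I_{\{t>0\}}$, which is bounded on $E$. For
$\xi\neq0$,
\[
\sum_{k\geq1}|\xi_i\xi_l|e^{-k|\xi|^2/2}\leq\frac{|\xi|^2}{e^{|\xi|^2/2}-1}\leq2.
\]
Plancherel's theorem in $x$ and Young's inequality in $k$ thus give the $L^2$
bound.

On $\R\times\R^q$ the function $H$ is smooth away from the origin, and
$H(s^2t,sx)=s^{-q-2}H(t,x)$ for $s>0$. Hence $|\nabla_xH(z)|\leq C\|z\|^{-q-3}$ and
$|\partial_tH(z)|\leq C\|z\|^{-q-4}$. It follows that
\[
|H(z-z')-H(z)|\leq C\|z'\|\,\|z\|^{-q-3}\qquad\text{if }\|z\|\geq2\|z'\|>0.
\]
If moreover $z,z'\in E$ and $\|z\|<1$, then both time coordinates are zero and the
left side vanishes. So we need only integrate over $\|z\|\geq\max\{1,2\|z'\|\}$.
Balls of radius $\rho\geq1$ have measure at most $C\rho^{q+2}$, and summing over
dyadic shells bounds the integral by $C$.

This proves the lemma for measures with densities. In general, apply it to
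$\gamma_\tau*\mu_j$ and let $\tau\to0$. As $R_k$ is bounded and continuous,
$\gamma_\tau*R_k\to R_k$ pointwise, and Fatou's lemma applies.
\end{proof}

\subsection{Following a random walk with finitely many states}

\begin{proposition}\label{track}
Let $T\geq8$ be an integer and $h=1/T$. Let $Z_1,\ldots,Z_T\in\R^q$ and
$S_0,\ldots,S_T\in\{1,\ldots,M\}$ be adapted to a filtration $(\G_k)$. Assume that
the conditional law of $(Z_{k+1},S_{k+1})$ given $\G_k$ depends only on $(k,S_k)$
and has first marginal $N(0,hI_q)$. Put $Y_k=Z_1+\cdots+Z_k$. Then
\[
\Delta:=E|Y_T|_1-E\big|E[Y_T|S_T]\big|_1\geq\alpha\min\{1,TM^{-2/q}\},
\]
where $\alpha>0$ depends only on $q$.
\end{proposition}

Rounding a variable with a well spread density to $M$ values produces a mean
square error of order $M^{-2/q}$. The difficulty is that earlier roundings might
concentrate the law and make later ones cheap. Lemma \ref{weak} shows that, when
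$\Delta$ is small, this fails at a fixed proportion of the steps.

\medskip
\begin{proof}
\emph{Step 1. The discarded information.} Put
\[
\bar Y_k=E[Y_k|S_k],\qquad\tilde Y_k=\bar Y_{k-1}+Z_k,\qquad e_k=\tilde Y_k-\bar Y_k,
\]
with $\bar Y_0=0$. Given $S_{k-1}$, the variable $Y_{k-1}$ is independent of
$(Z_k,S_k)$. Hence $\tilde Y_k=E[Y_k|S_{k-1},Z_k,S_k]$ and $E[e_k|S_k]=0$. Define
a finite measure with values in the positive semidefinite matrices by
\[
\mu_k(A)=E\int_0^1(1-s)\,e_ke_k^\top\,I_A(\bar Y_k+se_k)\,ds.
\]
Its trace $\nu_k$ dominates the variation of each entry. Let $v\in C^2(\R^q)$ have
bounded second derivatives. Taylor's formula and the independence of $Z_k$ from
$\G_{k-1}$ give
\begin{equation}\label{two}
Ev(\tilde Y_k)-Ev(\bar Y_k)=\int\nabla^2v:d\mu_k,\qquad
Ev(\tilde Y_k)=E(\gamma_h*v)(\bar Y_{k-1}),
\end{equation}
where the colon is the scalar product of matrices. The second identity also holds
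for $v=|\cdot|_1$.

Let $\psi_T=|\cdot|_1$ and $\psi_j=\gamma_{1-jh}*\psi_T$ for $j<T$. The second
identity gives
\[
\Delta=\sum_{j=1}^T\big[E\psi_j(\tilde Y_j)-E\psi_j(\bar Y_j)\big],
\]
and each term is nonnegative by Jensen's inequality. Let $K=\lfloor T/8\rfloor$.
For $j\leq K$ and $t=1-jh$, the matrix $\nabla^2\psi_j(y)$ is diagonal, with entries
\[
\sqrt{2/(\pi t)}\,e^{-(y^i)^2/(2t)}\geq\tfrac12e^{-|y|^2}.
\]
The first identity in (\ref{two}) therefore yields
\begin{equation}\label{mass}
\sum_{j=1}^K\int e^{-|y|^2}\nu_j(dy)\leq2\Delta,\qquad
\sum_{j=1}^K\nu_j(\B_2)\leq2e^4\Delta.
\end{equation}

\emph{Step 2. A lower bound for the densities.} Iterating (\ref{two}) for $v\in
C_c^\infty(\R^q)$, we find that $\tilde Y_k$ has the density
\begin{equation}\label{duh}
\rho_k(x)=\gamma_{kh}(x)-\sum_{j=1}^{k-1}\int\nabla^2\gamma_{(k-j)h}(x-y):\mu_j(dy).
\end{equation}
Let $\mathcal{I}$ be the set of integers in $[K/2,K]$. It has at least $T/32$
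elements, and $1/32\leq kh\leq1/8$ for $k\in\mathcal{I}$. So there is $a=a(q)>0$
such that $\gamma_{kh}\geq3a$ on $\B_1$ for all $k\in\mathcal{I}$.

Write the sum in (\ref{duh}) as $R_k+R_k'$, where $R_k$ comes from $y\in\B_2$ and
$R_k'$ from $|y|>2$. If $|x|\leq1$, $|y|>2$ and $0<s\leq1/8$, then
\[
|\nabla^2\gamma_s(x-y)|\leq Ce^{-|x-y|^2/(4s)}\leq Ce^{-2|x-y|^2}\leq Ce^2e^{-|y|^2}.
\]
By (\ref{mass}), $|R_k'|\leq C\Delta$ on $\B_1$ for $k\leq K$. Lemma \ref{weak},
applied to each entry, and (\ref{mass}) give
\[
\sum_{k=1}^K\big|\{|R_k|>a\}\big|\leq CT\Delta.
\]
Consequently there is $\Delta_0=\Delta_0(q)>0$ with the following property. If
$\Delta\leq\Delta_0$, then $|R_k'|\leq a$ on $\B_1$, and
$|\{|R_k|>a\}|>|\B_1|/2$ for at most $T/64$ indices $k\leq K$. If $\Delta>\Delta_0$
there is nothing to prove. Otherwise, at least $T/64$ indices $k\in\mathcal{I}$
satisfy
\begin{equation}\label{good}
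\big|\{x\in\B_1:\rho_k(x)\geq a\}\big|\geq\tfrac12|\B_1|.
\end{equation}

\emph{Step 3. The loss at these indices.} Let $k$ satisfy (\ref{good}) and let
$\ell=(4M)^{-1/q}\leq1$. The variable $\bar Y_k$ takes at most $M$ values, and the
balls of radius $\ell$ around them have total volume at most $|\B_1|/4$. So the
event $\{\tilde Y_k\in\B_1,\ |e_k|\geq\ell\}$ has probability at least $a|\B_1|/4$.
On this event, $\bar Y_k+se_k\in\B_2$ for $1-\ell/|e_k|\leq s\leq1$, and
\[
|e_k|^2\int_{1-\ell/|e_k|}^1(1-s)\,ds=\frac{\ell^2}2.
\]
Hence $\nu_k(\B_2)\geq a|\B_1|\ell^2/8$. Summing over these $k$ and using
(\ref{mass}), we get
\[
2e^4\Delta\geq\frac T{64}\cdot\frac{a|\B_1|}8\,(4M)^{-2/q},
\]
which completes the proof.
\end{proof}

\subsection{A linear-quadratic problem}

Let $d=2q$, and label the coordinates of the noise as $W^{i,1},W^{i,2}$, $i\leq q$.
For $\theta\in\{-1,1\}^q$, let $F_\theta$ be the centered Gaussian law with
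independent coordinates and
\[
\operatorname{Var}W^{i,1}=\frac{3+\theta^i}2,\qquad
\operatorname{Var}W^{i,2}=\frac{3-\theta^i}2.
\]
For $q=1$ this is the family in \cite[Example 5.1]{HJL}. Put
$\zeta^i=W^{i,1}+W^{i,2}$ and $\chi^i=W^{i,1}-W^{i,2}$. Under every $F\in\K$,
\begin{equation}\label{mom}
\zeta\sim N(0,3I_q),\qquad\chi\sim N(0,3I_q),\qquad
E_F[\zeta\chi^\top]=\operatorname{diag}\theta(F),
\end{equation}
where $\theta(F)\in[-1,1]^q$. Every point of this cube occurs for some $F\in\K$.

Let $T\geq8$, $h=1/T$, $N=3T$ and $U_k=\R$. The state $X=(\xi,\eta)\in\R\times\R^q$
starts at $0$ and satisfies
\begin{equation}\label{lq}
\left\{
\begin{array}{lll}
\xi_{k+1}=\xi_k+hu_k, & \eta_{k+1}=\eta_k, & 0\leq k<T,\\[2pt]
\xi_{k+1}=\xi_k, & \eta_{k+1}=\eta_k+\sqrt{h/3}\,\xi_k\zeta_{k+1}, & T\leq k<2T,\\[2pt]
\xi_{k+1}=\xi_k+\sqrt h\sum_i(\zeta_{k+1}^i+\frac12\eta_k^i\chi_{k+1}^i), &
\eta_{k+1}=\eta_k, & 2T\leq k<3T.
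\end{array}
\right.
\end{equation}
The cost is
\begin{equation}\label{lqcost}
J(u)=\hat{\mathbb{E}}\Big[h\sum_{k<N}u_k^2-ch\sum_{k<T}u_k+\xi_N^2\Big],\qquad
|c|\leq c_*:=q\sqrt{2/\pi}.
\end{equation}
This is the Euler scheme of a convex linear-quadratic problem on $[0,3]$ whose
coefficients do not depend on $h$. Define $Y,V\in\R^q$ by
\[
Y=\sqrt{h/3}\sum_{k=T+1}^{2T}\zeta_k,\qquad V^i=h\sum_{k=2T+1}^{3T}\zeta_k^i\chi_k^i.
\]
Under every $P\in\PP$, the vector $Y$ is standard Gaussian and independent of
$\F_T$. In particular, $E_P|Y|_1=c_*$.

\begin{lemma}\label{lqlem}
The unique optimal control of (\ref{lq})--(\ref{lqcost}) is $u^*=0$. We have
$X_k^*=0$ for $k\leq2T$ and $\PP^*=\PP$. Assumptions (H1) and (H2) hold, and one can
take $\Lambda=6n$. For $P\in\PP$ and $u\in\mathcal{U}$,
\begin{equation}\label{lin}
E_P[\Theta^u]=E_P[\xi_T(Y\cdot V-c)],\qquad\xi_T=h\sum_{k<T}u_k.
\end{equation}
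Every $\varepsilon$-reference probability $P$ satisfies
\begin{equation}\label{nec}
|E_P[Y\cdot V]-c|\leq\sqrt{2n}\,\varepsilon.
\end{equation}
\end{lemma}

\begin{proof}
We have $X_{2T}=\xi_T(1,Y)$, and $\xi$ is a martingale from time $2T$ on. By
(\ref{mom}), the expected cost of $u$ under $P\in\PP$ is
\begin{equation}\label{exp}
3q+E_P\Big[h\sum_{k<N}u_k^2+\big(1+\tfrac34q\big)\xi_T^2\Big]+E_P[\xi_T(Y\cdot V-c)].
\end{equation}
For $u=0$ it equals $3q$ under every $P$. Choose a measure $P$ whose conditional
laws $F$ from time $2T$ on satisfy $\theta^i(F)=(c/c_*)\operatorname{sign}Y^i$. Then
$E_P[Y\cdot V|\F_T]=c$, and the last term of (\ref{exp}) vanishes. So $J(u)\geq3q$,
with equality only if $u=0$ $P$-a.s. All elements of $\PP$ have positive Lebesgue
densities, so $u^*=0$ is the unique optimal control.

Take $\bar u_k=0$. By (\ref{mom}), the two integrals in (\ref{kappa}) are at most
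$(1+4qh)|y|^2$ and $(1+4qh)\br{x}^2$. For the second one in the last phase, use
\[
3q+\theta(F)\cdot\eta+\tfrac34|\eta|^2\leq4q+|\eta|^2.
\]
Thus we may take $\kappa_k=2qh$ for $k<N$ and $\kappa_N=2$, with sum $6q+2\leq6n$.

The state is affine in $u$. So $\hat X=X-X^*$, and $E_P[\Theta^u]$ is the part of
(\ref{exp}) that is linear in $u$. This is (\ref{lin}). For the constant controls
$u=\pm1$ we have $\xi_T=\pm1$ and $\max_kE_P|\hat X_k|^2=1+\frac74q\leq2n$, which
gives (\ref{nec}).
\end{proof}

\begin{theorem}\label{lower}
For each $n\geq2$ there are constants $\alpha_n,\beta_n>0$ with the following
property. Consider (\ref{lq})--(\ref{lqcost}) with $N=3T\geq24$ and $|c|\leq c_*$.
Let $M\geq1$ and $\varepsilon\geq0$.
\begin{description}
\item[(i)] If there is an $\varepsilon$-reference probability with $M$ states, then
\[
c_*-|c|+\varepsilon\geq\alpha_n\min\{1,\,NM^{-2/(n-1)}\}.
\]
\item[(ii)] Such a probability exists whenever
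$c_*-|c|+\varepsilon\geq\beta_nNM^{-2/(n-1)}$.
\end{description}
\end{theorem}

\begin{proof}
Consider any model as in Definition \ref{mem}. Since $X_{2T}^*=0$, the conditional
law of the future given $\G_{2T}$ depends only on $S_{2T}$. By (\ref{mom}),
\begin{equation}\label{vth}
E[V|\G_{2T}]=\vartheta(S_{2T})\quad\text{for some }
\vartheta:\{1,\ldots,M\}\to[-1,1]^q.
\end{equation}

(i) Since $X_k^*=0$ for $T\leq k\leq2T$, Proposition \ref{track} applies to the
increments $\sqrt{h/3}\,\zeta_{T+k}$, the states $S_{T+k}$ and the filtration
$(\G_{T+k})$. Together with (\ref{vth}), it gives
\[
|E[Y\cdot V]|=\big|E\big[E[Y|S_{2T}]\cdot\vartheta(S_{2T})\big]\big|
\leq E\big|E[Y|S_{2T}]\big|_1\leq c_*-\alpha\min\{1,TM^{-2/q}\}.
\]
By (\ref{nec}), the left side is at least $|c|-\sqrt{2n}\,\varepsilon$. This proves
(i) with $\alpha_n=\alpha/(3\sqrt{2n})$.

(ii) Apply Theorem \ref{upper} to the problem with parameter $c_*$, which has the
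same optimal pair. By (\ref{nec}), for a suitable $\beta_n$ we get a model with $M$
states in which
\[
E[Y\cdot\vartheta(S_{2T})]\geq c_*-\beta_nNM^{-2/q}\geq|c|-\varepsilon.
\]
Choose $s_0$ such that $c':=E[Y\cdot\vartheta(S_{2T})|S_T=s_0]\geq|c|-\varepsilon$.
Then there is $t\in[-1,1]$ with $|tc'-c|\leq\varepsilon$.

Define a new model as follows. Up to time $T$ it stays in the state $s_0$ and uses a
fixed noise law. Between $T$ and $2T$ it uses the old transitions. Afterwards it
keeps its state $s$ and draws the noise from a law $F\in\K$ with
$\theta(F)=t\vartheta(s)$. The resulting measure $P$ lies in $\PP=\PP^*$ and
satisfies $E_P[Y\cdot V|\F_T]=tc'$. By (\ref{lin}),
\[
E_P[\Theta^u]=(tc'-c)E_P[\xi_T]\geq-\varepsilon\|\hat X_T\|_{L^2(P)}
\]
for all $u\in\mathcal{U}$, as required.
\end{proof}

Solving the two inequalities for $M$ gives the following statement.

\begin{corollary}\label{cor}
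In the setting of Theorem \ref{lower}, put $\tau=c_*-|c|+\varepsilon$. If
$0<\tau<\alpha_n$, the least number $M_{\min}$ of states of an
$\varepsilon$-reference probability satisfies
\[
(\alpha_nN/\tau)^{(n-1)/2}\leq M_{\min}\leq\big\lceil(\beta_nN/\tau)^{(n-1)/2}\big\rceil.
\]
If $|c|=c_*$, no reference probability has finitely many states.
\end{corollary}

\begin{remark}
The case $c=c_*$ shows that Theorem \ref{upper} is sharp in both $N$ and $M$ when
the error is small. The case $\varepsilon=0$ concerns the maximum principle
(\ref{mp}) itself, and does not depend on the normalization chosen in Definition
\ref{eps}. We do not determine the order of $M_{\min}$ for $\tau\geq\alpha_n$, nor
the best dependence of the constants on $n$.
\end{remark}

\section{Backward-forward algorithm and examples}

Under (H1) and (H2), once the optimal feedback is known, the proof of Theorem
\ref{upper} gives the following procedure. Our bounds concern the information
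carried from one time to the next, and not the work needed to compute the sets.

\medskip
\noindent Step 1. For $k=N-1,\ldots,0$, compute $\K_k(x)$ from (\ref{v}) and
$\Pi_k(x)$ from (\ref{Pi}). All maximizers in (\ref{v}) are kept.

\noindent Step 2. Select the points $a_k(x,s)$ and the measures $\lambda_k(x,s)$.
For $n=1$ and $M=2$, the points are the two ends of the interval $\Pi_k(x)$.

\noindent Step 3. For $k=0,\ldots,N-1$, draw $(W_{k+1},\tilde p_{k+1})$ from
$\lambda_k(X_k^*,S_k)$. Round $\tilde p_{k+1}$ at random to one of the selected
points, and keep only its index $S_{k+1}$.

\medskip
The first example shows that the hidden bit is needed in dimension one. The second
shows that no way of breaking ties in a purely backward procedure can replace the
forward pass.

\begin{example}\label{ex1}
Let $n=m=1$, $N=2$ and $U_0=U_1=\R$, and take the noise of Section 5.3 with $q=1$.
Put $Y=\zeta_1/\sqrt3$ and $V=\zeta_2\chi_2$. For $0<|c|\leq\sqrt{2/\pi}$, consider
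\[
X_0=0,\qquad X_1=u_0Y,\qquad X_2=\zeta_2+\tfrac12X_1\chi_2,\qquad
J(u)=\hat{\mathbb{E}}[u_0^2-cu_0+u_1^2+X_2^2].
\]
By (\ref{mom}), the expected cost under $P\in\PP$ is
\[
3+\tfrac74u_0^2+E_P[u_1^2]+u_0(E_P[YV]-c).
\]
Store the sign of $Y$, and draw $W_2$ from the law $F$ with
$\theta(F)=c\sqrt{\pi/2}\,\operatorname{sign}Y$. Then $E_P[YV]=c$. So $u^*=0$ is
optimal, and this $P$ is a reference probability with two states.

With one state, $W_2$ is independent of $W_1$, because $X_1^*=0$. Then $E_P[YV]=0$
and $E_P[\Theta^u]=-cu_0$. Since $\max_k\|\hat X_k\|_{L^2(P)}=|u_0|$, the error
$\varepsilon$ is at least $|c|$.
\end{example}

\begin{example}
In Example \ref{ex1}, take $c=\sqrt{2/\pi}$ and $c=-\sqrt{2/\pi}$. Let $F$ be the
conditional law of $W_2$ given $W_1$ under a reference probability. The equation
$E[Y\theta(F)]=\pm E|Y|$ forces $\theta(F)=\pm\operatorname{sign}Y$ for Lebesgue
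almost every value of $W_1$.

The two problems differ only in the cost at time $0$, and they have the same optimal
state and control. Hence any rule that chooses the law of $W_2$ from the
coefficients at times $k\geq1$ and from the entire history of $(W,X^*,u^*)$ fails to
give a reference probability for at least one of them.
\end{example}

\end{document}
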